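# The Bertsimas–Sim Theorem for Histogram Uncertainty: Arbitrarily Many Bands and a Sharp Threshold at 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Sim proved that, under single-band uncertainty, a robust 0-1 problem can be solved through a linear number of nominal problems. The multi-band model of Büsing and D'Andreagiovanni follows historical data more closely, since it constrains the whole histogram of the deviations. However, the known reductions for this model are polynomial only for a constant number of bands, and they only allow a separate interval for each histogram entry. In this paper, we determine how much of the Bertsimas–Sim theorem survives without these restrictions. We first show that a multi-band problem with $n$ variables and any number of bands can be approximated within $1+\varepsilon$ through $(n/\varepsilon)^{O(1/\varepsilon)}$ nominal problems. Then we let the histogram range over an arbitrary convex set, and prove that polynomially many nominal problems still give the factor $2+\varepsilon$. Finally, we show that both results are best possible. The exponent must grow like $1/\varepsilon$, every factor below 2 requires $n^{\Omega(\log n)}$ nominal problems, and without convexity polynomially many give no constant factor.

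## 1 Introduction

The costs of a combinatorial optimization problem are often known only through past observations. Robust Optimization (RO) describes the plausible costs by an uncertainty set and asks for a solution of minimum worst-case cost. For most uncertainty sets, this problem is much harder than the nominal one. We refer the reader to the survey [7].

The best-known exception is the model of Bertsimas and Sim (BS) [4,5], where each of the $n$ coefficients has one deviation band and at most $\Gamma$ coefficients deviate. Here the robust problem reduces to $n+1$ nominal problems with modified costs [4]. Every exact or approximate algorithm for the nominal problem thus yields one for the robust problem.

A single band says little about the distribution of the deviations. Building on work of Bienstock [6], Büsing and D'Andreagiovanni [8] defined *multi-band uncertainty*: the deviation range is split into $K$ bands, and the number of coefficients in each band has a lower and an upper bound. They derived a compact robust counterpart and a separation algorithm. The reduction to nominal problems was extended to this model in [9] and by Claßen, Koster and Schmeink [12].

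Two limitations remain. First, these reductions are polynomial only for constant $K$, although the purpose of the model is to resolve a distribution finely. Second, the model confines the histogram of the deviations to a box. Confidence regions built from data usually have other shapes, such as Wasserstein balls, $\chi^2$ or Kullback–Leibler balls, and systems of moment bounds. All these regions, and all their intersections, are convex. It is therefore natural to ask whether the BS theorem extends to *every convex set of histograms*.

Earlier work does not answer this question. For uncertainty sets given by knapsack constraints, the deterministic reductions of Poss [16] and Elbassioni [13] are exponential in the number of constraints. An unbounded number of bands has been handled when the histogram set is a box and the bands of all coefficients are proportional. The worst-case deviation is then an ordered norm, and the guessing techniques of Byrka, Sornat and Spoerhase [19] and of Chakrabarty and Swamy [10] apply; see Chen et al. [11, Appendix C]. For general monotone symmetric norms, the reduction in [11] loses a factor $O(\log n)$. In the problems studied here, the bands of different coefficients are unrelated, so no symmetry is available.

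**Contributions and Outline.** We study 0-1 minimization problems with histogram uncertainty on the costs and with any number of bands. Our results are:

1. a reduction with factor $1+\varepsilon$ and $(n/\varepsilon)^{O(1/\varepsilon)}$ nominal problems for every multi-band set (Theorem 1);
2. a reduction with factor $2+\varepsilon$ and $(n/\varepsilon)^{O(1/\varepsilon^3)}$ nominal problems for every convex histogram set, however many constraints define it (Theorem 2, the main result);
3. unconditional lower bounds showing that the factor 2, the exponent $O(1/\varepsilon)$ and the convexity assumption cannot be improved (Theorems 3 and 4, Proposition 4). Under the Exponential Time Hypothesis, the threshold 2 also holds for explicitly given shortest path instances.

In Section 2, we reduce the robust problem to covering a set of monotone price vectors. In Section 3, we build covers by geometric rounding, adapting [10,19]. For general convex sets, rounding gives only quasi-polynomial covers. In Section 4, we obtain polynomial ones from a symmetric game. The lower bounds are proved in Section 5.

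### 1.1 Model and Notation

The nominal problem is
$$\min\ c'x,\qquad x\in X\subseteq\{0,1\}^n, \tag{BP}$$
where $c\ge0$ and $n\ge2$. Each coefficient $j\in J=\{1,\dots,n\}$ has its own deviation values
$$0=d_j^0\le d_j^1\le\dots\le d_j^K,$$
and costs $c_j+d_j^k$ when it falls in band $k$. Negative deviations are covered as long as all possible costs are non-negative: it suffices to take the lowest possible cost as the nominal one.

A *histogram* is a vector $h=(h_0,\dots,h_K)\ge0$ with $\sum_k h_k=n$. Its *tail counts* are $N_k(h)=\sum_{i\ge k}h_i$. The uncertainty is described by a compact convex set $H$ of histograms. We assume that the top band can hold at least one coefficient:
$$h_K\ge1\quad\text{for some }h\in H. \tag{A}$$
The maximum deviation of $x\in\{0,1\}^n$ is
$$DEV(x)=\max\Big\{\sum_{j,k}d_j^k\,x_j\,y_j^k\ :\ y\ge0,\ \ \sum_k y_j^k=1\ \ (j\in J),\ \ \Big(\sum_j y_j^k\Big)_{k=0}^K\in H\Big\},$$
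and the robust problem is
$$\min\ c'x+DEV(x),\qquad x\in X. \tag{ROB}$$
Thus $DEV(x)$ is the worst case over a convex uncertainty set. Equivalently, it is the largest expected deviation over all random assignments of coefficients to bands whose expected histogram lies in $H$.

We call $H$ a *multi-band set* if it consists of the histograms with $l_k\le h_k\le u_k$ for all $k$, where $l_k,u_k$ are integers. The maximum is then attained by a 0-1 vector $y$ [8, Proposition 1], so we recover exactly the model of [8]. In this case (A) holds once the top bands that no histogram uses are deleted. For more general $H$, the restriction to 0-1 vectors $y$ is treated in Proposition 3.

Suppose that we can call an $\alpha$-approximation algorithm for (BP) with any non-negative cost vector. A *reduction with factor $\rho$* uses such calls to find $x\in X$ with
$$c'x+DEV(x)\le\alpha\,\big(c'x^*+\rho\,DEV(x^*)\big)\qquad\text{for all }x^*\in X.$$
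In particular, $x$ is an $\alpha\rho$-approximate solution of (ROB).

Our bounds on the number of calls hold for every compact convex $H$ satisfying (A). For running times, we assume rational data and that $H$ is given by linear inequalities, possibly with auxiliary variables. The remaining work of each reduction is then polynomial in the input size and in the stated bound on the number of calls.

In Sections 2–4, we fix $\varepsilon\in(0,1]$ and set $\delta=1/\lceil42/\varepsilon\rceil$. We use the following case of Sion's minimax theorem [18]: for a continuous function that is affine in each of two arguments, a maximum over a compact convex set can be exchanged with an infimum over a convex set.

## 2 From Band Prices to Nominal Problems

As in [4,9], we attach a dual price $w_k$ to each band. Define
$$\sigma(w)=\max_{h\in H}h'w,\qquad z_j(w)=\max_k\,(d_j^k-w_k),\qquad g(x,w)=\sigma(w)+\sum_{j\in J}z_j(w)\,x_j,$$
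and consider the cone of *monotone prices*
$$M=\{w\in\mathbb R^{K+1}:\ 0=w_0\le w_1\le\dots\le w_K\}.$$
The function $\sigma$ is non-decreasing, subadditive and positively homogeneous, and each $z_j$ is non-increasing. For $w\in M$ we have $z_j(w)\ge0$ and, by (A),
$$w_K\le\sigma(w)\le n\,w_K. \tag{1}$$

All coefficients rank the bands in the same order. This is the reason why monotone prices suffice.

**Proposition 1.** *For every $x\in\{0,1\}^n$, we have $DEV(x)=\min_{w\in M}g(x,w)$.*

*Proof.* Treat $h\in H$ as a variable and relax the equations $\sum_j y_j^k=h_k$ with multipliers $w_k$. The minimax theorem gives
$$DEV(x)=\inf_{w\in\mathbb R^{K+1}}\Big\{\sigma(w)+\sum_{j\in J}\max_k\,(d_j^kx_j-w_k)\Big\}.$$
Given $w$, let $\tilde w_k=\min_{i\ge k}w_i$. This vector is non-decreasing, and $\sigma(\tilde w)\le\sigma(w)$. Moreover,
$$d_j^kx_j-\tilde w_k=\max_{i\ge k}\,(d_j^kx_j-w_i)\le\max_{i}\,(d_j^ix_j-w_i).$$
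So replacing $w$ by $\tilde w$ does not increase the objective. Subtracting $\tilde w_0$ from all entries lowers $\sigma$ by $n\tilde w_0$ and raises each of the $n$ maxima by $\tilde w_0$. We may therefore restrict $w$ to $M$, where the objective equals $g(x,w)$. The infimum is attained, because $g(x,\cdot)$ is continuous and $g(x,w)\ge w_K$ on $M$. ∎

Let $D(x)=\max_j d_j^Kx_j$. By (1), we have $g(x,w)\ge w_K+(D(x)-w_K)$ for all $w\in M$. Also, $g(x,0)\le nD(x)$. Hence
$$D(x)\le DEV(x)\le n\,D(x). \tag{2}$$

For fixed $w$, minimizing $c'x+g(x,w)$ is a nominal problem. We thus look for a short list of prices that contains a good one for every $x$. Let
$$W=\{w\in M:\ \sigma(w)\le1\}.$$
This set is compact and convex, and its vectors have entries in $[0,1]$. For $\rho\ge1$, a finite set $\mathcal L\subseteq M$ is a *$\rho$-cover* of $W'\subseteq W$ if $\sigma(v)\le\rho$ for all $v\in\mathcal L$, and every $w\in W'$ satisfies $w\le v$ for some $v\in\mathcal L$. For $B\subseteq\{1,\dots,K\}$, let $M_B$ be the set of $w\in M$ with $w_k=w_{k-1}$ for all $k\in\{1,\dots,K\}\setminus B$.

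**Proposition 2.** *Let $B\subseteq\{1,\dots,K\}$ and $\gamma\in[1,2]$ satisfy*
$$\min_{w\in M_B}g(x,w)\le\gamma\,DEV(x)\qquad\text{for all }x\in\{0,1\}^n. \tag{3}$$
*Then every $\rho$-cover $\mathcal L$ of $W\cap M_B$ gives a reduction with factor $\rho(\gamma+\delta)$ and $O(n^2|\mathcal L|/\delta)$ calls.*

*Proof.* Consider all prices $\tau v$, where $v\in\mathcal L$ and $\tau=i\delta d_j^K$ for some $j\in J$ and $i\in\{1,\dots,2n/\delta\}$. For each of them, call the nominal algorithm with costs $c+z(\tau v)$, and evaluate the answer $x$ by $c'x+g(x,\tau v)$. Return an answer $x$ of least value. By Proposition 1, for every listed price and every $x^*\in X$,
$$c'x+DEV(x)\le\sigma(\tau v)+\alpha\,(c+z(\tau v))'x^*\le\alpha\,\big(c'x^*+g(x^*,\tau v)\big).$$

It remains to find a good price for $x^*$. We add the price $0$ to the list, which settles the case $D(x^*)=0$. Otherwise, let $w$ attain the minimum in (3) for $x^*$. By (2), $\sigma(w)\le2nD(x^*)$. So some listed $\tau>0$ satisfies $\sigma(w)\le\tau\le\sigma(w)+\delta D(x^*)$. Then $w/\tau\in W\cap M_B$, and $w\le\tau v$ for some $v\in\mathcal L$. It follows that
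$$g(x^*,\tau v)\le\rho\tau+\sum_j z_j(w)x_j^*\le\rho\,\big(g(x^*,w)+\delta D(x^*)\big)\le\rho(\gamma+\delta)\,DEV(x^*).\qquad∎$$

## 3 An Approximation Scheme for Multi-Band Uncertainty

Define the *price levels* $p_s=(1+\delta)^{-s}$ for $s=0,\dots,L$, where $L$ is the least integer with $p_L\le\delta/n$. Thus $L=O(\delta^{-1}\log(n/\delta))$. Let $e=(0,1,\dots,1)\in M$, and note that $\sigma(e)\le n$.

**Lemma 1.** *The set $W\cap M_B$ has a $(1+2\delta)$-cover of size at most $\binom{|B|+L+1}{L}$.*

*Proof.* List the vectors $v\in M_{B\cup\{1\}}$ whose entries $v_1,\dots,v_K$ are price levels, and keep those with $\sigma(v)\le1+2\delta$. Each is determined by a non-decreasing sequence of $|B\cup\{1\}|$ levels, which gives the bound on the size.

Given $w\in W\cap M_B$, round $w_1,\dots,w_K$ up to price levels. The result $v$ satisfies $w\le v\le(1+\delta)w+(\delta/n)e$, so it is in the list. ∎

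**Theorem 1.** *There is a reduction with factor $1+\varepsilon$ that makes*

*(a) $(n/\varepsilon)^{O(1/\varepsilon)}$ calls, if $H$ is a multi-band set and the deviations are arbitrary;*

*(b) $(n/\varepsilon)^{O(1/\varepsilon)}$ calls, if $H$ is any convex set and the deviations are proportional, i.e. $d_j^k=d_j\varphi_k$ with $0=\varphi_0\le\dots\le\varphi_K=1$;*

*(c) $(K+2)^{O(\varepsilon^{-1}\log(n/\varepsilon))}$ calls, if $H$ is any convex set and the deviations are arbitrary.*

*Proof.* In each case we give a set $B$ satisfying (3) with $\gamma\le1+2\delta$. Lemma 1 and Proposition 2 then yield the factor $(1+2\delta)(1+3\delta)\le1+\varepsilon$. The cover has size at most $\min\{2^{|B|+L+1},(|B|+2)^L\}$. For (c) we take $B=\{1,\dots,K\}$. For (a) and (b) it suffices to achieve $|B|\le L+1$.

(a) We use the dominating histogram $h^*$ of [9]. Start from the lower bounds, and add the remaining coefficients to the bands $K,K-1,\dots$, each up to its upper bound. Then
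$$N_k(h^*)=\min\Big\{\sum_{i\ge k}u_i,\ n-\sum_{i<k}l_i\Big\}\ge N_k(h)\qquad\text{for all }h\in H\text{ and all }k.$$
For $w\in M$, summation by parts therefore gives
$$\sigma(w)=\sum_{k=1}^K(w_k-w_{k-1})\,N_k(h^*).$$
We have $n\ge N_1(h^*)\ge\dots\ge N_K(h^*)\ge1$. Partition $\{1,\dots,K\}$ into intervals according to the value of $\lfloor\log_{1+\delta}N_k(h^*)\rfloor$. Let $B$ contain the first band of each interval, so that $|B|\le L+1$.

Given $w\in M$, move every increment $w_k-w_{k-1}$ to the first band of its interval. The resulting $\tilde w\in M_B$ satisfies $\tilde w\ge w$ and $\sigma(\tilde w)\le(1+\delta)\sigma(w)$. Hence $g(x,\tilde w)\le(1+\delta)g(x,w)$, which proves (3).

(b) Round each $\varphi_k$ down to a value in $\{0,p_L,\dots,p_0\}$. Let $f(k)$ be the first band with the same rounded value as band $k$. Then $\varphi_k\le(1+\delta)\varphi_{f(k)}+\delta/n$, and the set $B=\{k\ge1:f(k)=k\}$ has at most $L+1$ elements.

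Given $w\in M$, let $\tilde w_k=(1+\delta)w_{f(k)}$. Then $\tilde w\in M_B$, $\tilde w\le(1+\delta)w$ and $z_j(\tilde w)\le(1+\delta)z_j(w)+\delta d_j/n$. Hence $g(x,\tilde w)\le(1+\delta)g(x,w)+\delta D(x)$, and (3) follows from (2). ∎

## 4 A Polynomial Reduction for Convex Histogram Sets

For $w\in W$ and $s\in\{1,\dots,L\}$, let $\kappa_s(w)$ be the first band $k$ with $w_k\ge p_s$. If there is no such band, let $\kappa_s(w)=K+1$. Theorem 1(c) essentially guesses all these positions, at a quasi-polynomial cost. We now build a cover without guessing any of them.

We measure how well $v\in W$ covers level $s$ of $w$ by
$$r_s(v,w)=\begin{cases}\min\{1,\ v_{\kappa_s(w)}/p_s\}&\text{if }\kappa_s(w)\le K,\\ 1&\text{otherwise.}\end{cases}$$
The first step shows that, for any weights on the levels, a single vector covers on average half of every vector of $W$. The argument is the one that gives maximal lotteries in social choice [14]: a symmetric game favours neither player.

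**Lemma 2.** *For every $\lambda\in\mathbb R_+^L$ there is $v^\lambda\in W$ such that*
$$\sum_{s=1}^L\lambda_s\,r_s(v^\lambda,w)\ \ge\ \frac12\sum_{s=1}^L\lambda_s\qquad\text{for all }w\in W.$$
*If $H$ is given by linear inequalities and $\lambda$ is rational, then $v^\lambda$ can be computed in polynomial time.*

*Proof.* Let $P$ be the set of tuples $F=(F_1,\dots,F_L)$ such that
$$0=F_s(0)\le F_s(1)\le\dots\le F_s(K+1)=1\qquad\text{for all }s,$$
and such that some $v\in W$ satisfies
$$p_s\,F_s(k)\le v_k\qquad\text{for all }s\text{ and all }k\le K. \tag{4}$$
The set $P$ is compact and convex, because $W$ is. For $w\in W$, define $G^w_s(k)=1$ if $k\ge\kappa_s(w)$, and $G^w_s(k)=0$ otherwise. Since $w$ is monotone, $G^w$ satisfies (4) with $v=w$. Thus $G^w\in P$.

For $F,G\in P$, let
$$\pi(F,G)=\sum_{s=1}^L\lambda_s\sum_{k=1}^{K+1}F_s(k)\,\big(G_s(k)-G_s(k-1)\big).$$
The inner sum is the probability that $\xi\le\zeta$, where $\xi$ and $\zeta$ are independent with distribution functions $F_s$ and $G_s$. If $F_s=G_s$, this probability is at least $1/2$. The minimax theorem thus gives
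$$\max_{F\in P}\min_{G\in P}\pi(F,G)=\min_{G\in P}\max_{F\in P}\pi(F,G)\ge\min_{G\in P}\pi(G,G)\ge\frac12\sum_s\lambda_s.$$
Let $F$ be a maximizer, and let $v^\lambda\in W$ satisfy (4) for $F$. Then $r_s(v^\lambda,w)\ge F_s(\kappa_s(w))$ for all $s$ and $w$. Hence $\sum_s\lambda_sr_s(v^\lambda,w)\ge\pi(F,G^w)\ge\frac12\sum_s\lambda_s$.

If $H$ is given by linear inequalities, LP duality expresses $\sigma(v)\le1$ by a linear system of polynomial size. So $P$ has a compact linear description with auxiliary variables. Dualizing the inner minimum over $G$ gives a single compact Linear Program for $F$ and $v^\lambda$. ∎

From now on, we fix one choice of $v^\lambda$ for each $\lambda$, for example the output of a deterministic LP algorithm.

The second step averages several vectors $v^\lambda$ so that *every* level of a given $w$ is almost half covered. The weights must depend on $w$, which is unknown, so we have to enumerate all their possible evolutions. A polynomial list allows only a constant number of guessed bits per level. The standard multiplicative weights scheme [1] does not meet this budget, since it changes all $L$ weights in each of about $\log L$ rounds.

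We use instead a barrier potential of the type introduced by Batson, Spielman and Srivastava [3], and we update each weight only when its own alarm rings. The same potential will bound the total number of alarms.

Let $T=2L/\delta^2$. The following procedure takes a word $\omega\in\{-2,-1,0,1\}^T$ as input and has no access to $w$.

**Procedure AVERAGE($\omega$).**

1. For each level $s\in\{1,\dots,L\}$, let $b_s=\delta$ and set the alarm of $s$ to time $\delta b_s$.
2. Let time $t$ run from 0 to 1. At each time, let $v(t)=v^\lambda$, where $\lambda_s=1/b_s^2$ for the current values $b_s$.
3. When the alarm of a level $s$ rings at a time $t<1$, read the next symbol $m$ of $\omega$ and multiply $b_s$ by $(1+\delta)^m$. Then reset this alarm to time $t+\delta b_s$. Simultaneous alarms are handled by increasing $s$. If no symbol is left, abort.
4. Output $\bar v=\int_0^1v(t)\,dt$.

The output is a convex combination of at most $T+1$ vectors $v^\lambda$, so it lies in $W$. All weights and alarm times are rational numbers whose size is polynomial in $T$.

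**Lemma 3.** *For every $w\in W$ there is a word $\omega$ for which AVERAGE does not abort, and its output satisfies*
$$\bar v_{\kappa_s(w)}\ge\Big(\frac12-4\delta\Big)p_s\qquad\text{for every level }s\text{ with }\kappa_s(w)\le K.$$

*Proof.* We run the procedure and choose each symbol at the moment it is requested, initially with no limit on their number. Write $r_s(t)=r_s(v(t),w)$ and $\beta=\frac12-3\delta$. The *slack* of level $s$ is
$$a_s(t)=\delta+\int_0^t\big(r_s(t')-\beta\big)\,dt'.$$
It changes at speed at most 1.

We maintain the invariant that $b_s\le a_s<(1+\delta)b_s$ whenever the alarm of $s$ is set. This holds at time 0. An alarm rings $\delta b_s$ time units after it is set, so up to that moment
$$(1-\delta)\,b_s\le a_s(t)<(1+2\delta)\,b_s. \tag{5}$$
Since $(1+\delta)^{-2}\le1-\delta$ and $1+2\delta<(1+\delta)^2$, some $m\in\{-2,-1,0,1\}$ restores the invariant when the alarm rings. We supply this symbol. By (5), all slacks stay positive.

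Consider any initial part of the run with finitely many alarms, and define on it
$$\Phi(t)=\sum_{s=1}^L\frac1{a_s(t)}.$$
This function is continuous. Between alarms, (5) and Lemma 2 give
$$\Phi'(t)=\sum_s\frac{\beta-r_s(t)}{a_s(t)^2}\le\frac{\beta\sum_s\lambda_s}{(1-\delta)^2}-\frac{\sum_s\lambda_sr_s(t)}{(1+2\delta)^2}\le\Big(\frac{\beta}{(1-\delta)^2}-\frac1{2(1+2\delta)^2}\Big)\sum_s\lambda_s\le0.$$
The last inequality holds because $\big(\frac{1-\delta}{1+2\delta}\big)^2\ge(1-3\delta)^2\ge2\beta$. Hence $\Phi(t)\le\Phi(0)=L/\delta$, and the integral of $\Phi$ over this part of the run is at most $L/\delta$.

Each alarm of level $s$ ends a waiting period of length $\delta b_s$. By (5), we have $1/a_s>1/(2b_s)$ during this period, so it contributes at least $\delta/2$ to the integral of $1/a_s$. The waiting periods of one level do not overlap. The number of alarms is therefore at most
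$$\frac{L/\delta}{\delta/2}=T.$$
This bound holds for every initial part of the run. So the run reaches time 1 after reading at most $T$ symbols. We pad these symbols to a word $\omega$ of length $T$, on which AVERAGE repeats the same run.

Finally, $a_s(1)>0$ means that $\int_0^1r_s(t)\,dt>\beta-\delta=\frac12-4\delta$. If $\kappa_s(w)\le K$, then $v(t)_{\kappa_s(w)}\ge p_s\,r_s(t)$ for all $t$. Integrating this inequality proves the claim. ∎

We can now prove the main result.

**Theorem 2.** *For every convex histogram set $H$, any number of bands and arbitrary deviations, there is a reduction with factor $2+\varepsilon$ that makes $(n/\varepsilon)^{O(1/\varepsilon^3)}$ calls.*

*Proof.* Run AVERAGE on all $4^T=(n/\varepsilon)^{O(1/\varepsilon^3)}$ words. For each output $\bar v$, include in $\mathcal L$ the vector
$$v=\frac{1+\delta}{\frac12-4\delta}\,\bar v+\frac\delta n\,e.$$
Since $\bar v\in W$ and $\delta\le1/16$, we have $\sigma(v)\le\frac{2(1+\delta)}{1-8\delta}+\delta\le2+37\delta$.

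Let $w\in W$, and let $\bar v$ and $v$ come from the word of Lemma 3. We show that $w_k\le v_k$ for every $k\ge1$. If $w_k<p_L$, then $w_k\le\delta/n\le v_k$. Otherwise, let $s\ge1$ be the least index with $w_k\ge p_s$. Then $w_k\le(1+\delta)p_s$ and $\kappa_s(w)\le k$. As $\bar v$ is monotone,
$$v_k\ge\frac{1+\delta}{\frac12-4\delta}\,\bar v_{\kappa_s(w)}\ge(1+\delta)p_s\ge w_k.$$

So $\mathcal L$ is a $(2+37\delta)$-cover of $W$. Proposition 2, with $B=\{1,\dots,K\}$ and $\gamma=1$, gives the factor $(2+37\delta)(1+\delta)\le2+42\delta\le2+\varepsilon$. ∎

The cover depends only on $H$ and $\varepsilon$. It can be computed once and reused for all costs, deviations and feasible sets. Together with Theorem 1, we obtain the following consequence.

**Corollary 1.** *Suppose that (BP) has a polynomial-time $\alpha$-approximation algorithm for non-negative costs, and let $K$ be part of the input. For every fixed $\varepsilon>0$, problem (ROB) can be approximated in polynomial time within $\alpha(1+\varepsilon)$ if $H$ is a multi-band set, and within $\alpha(2+\varepsilon)$ if $H$ is given by arbitrary linear inequalities.*

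With $\alpha=1$, this applies to shortest paths, spanning trees, perfect matchings and minimum cuts.

We finally consider the variant $DEV_{01}(x)$, in which $y$ must be a 0-1 vector. Call $H$ *downward closed* if, together with any $h$, it contains every histogram whose tail counts are at most those of $h$.

**Proposition 3.** *If $H$ is convex and downward closed, then*
$$\max\{D(x),\ DEV(x)-D(x)\}\le DEV_{01}(x)\le DEV(x).$$
*In particular, Theorem 2 gives the factor $4+2\varepsilon$ for the 0-1 variant.*

*Proof.* The upper bound is clear. By (A) and closedness, we may put any one coefficient in band $K$ and all others in band 0. This gives $DEV_{01}(x)\ge D(x)$.

Let $h$ be the histogram of an optimal $y$ for $DEV(x)$. Consider the system
$$y\ge0,\qquad\sum_ky_j^k=1\ \ (j\in J),\qquad\sum_j\sum_{i\ge k}y_j^i\le\lceil N_k(h)\rceil\ \ (k\ge1).$$
Its rows are the incidence vectors of a partition and of a chain. The incidence matrix of the union of two laminar families is totally unimodular [17]. So the system has a 0-1 solution with deviation at least $DEV(x)$.

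In this solution, move one coefficient from the highest occupied band to band 0. This loses at most $D(x)$ and lowers by one every positive tail count with $k\ge1$. The new tail counts are at most those of $h$, so the new histogram lies in $H$.

The two lower bounds imply $DEV(x)\le2\,DEV_{01}(x)$, which gives the last statement. ∎

## 5 Optimality of the Reductions

An *oracle algorithm* knows $c$, the deviations and $H$. It accesses $X$ only through an oracle that returns an exact minimizer of any linear function over $X$. It may be adaptive and randomized, and its running time is unrestricted. It *achieves factor $\rho$* if, on every instance, it outputs a $\rho$-approximate solution of (ROB) with probability at least $1/2$. All instances of this section have $c=0$.

Our lower bounds hide one good solution among bad ones. Let $\mathcal G$ and $\mathcal B$ be disjoint non-empty subsets of $\{0,1\}^n$. A cost vector *exposes* $x\in\mathcal G$ if it makes $x$ strictly cheaper than every vector of $\mathcal B$.

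**Lemma 4.** *Suppose that $\min_{\mathcal B}DEV>\rho\max_{\mathcal G}DEV$. Suppose also that every cost vector exposes at most a fraction $\psi$ of $\mathcal G$, where $\psi\ge1/|\mathcal G|$. Then every oracle algorithm achieving factor $\rho$ needs at least $1/(2\psi)-1$ calls.*

*Proof.* Let $X=\mathcal B\cup\{x^*\}$, where $x^*$ is uniformly distributed in $\mathcal G$. The only $\rho$-approximate solution is $x^*$. The oracle returns $x^*$ if it is exposed, and the lexicographically first cheapest vector of $\mathcal B$ otherwise.

Consider an algorithm making at most $N$ calls, and fix its random bits. Simulate it for at most $N$ calls, taking all answers from $\mathcal B$. The queries and the output of this simulation do not depend on $x^*$. The real run can succeed only if one of these queries exposes $x^*$, or if this output equals $x^*$. This has probability at most $(N+1)\psi$. ∎

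In the constructions below, the coefficients are partitioned into *bundles*, and every solution selects a union of bundles.

### 5.1 The Factor 2

Let $R,q\ge2$ be integers and let $Q=2^q$. After band 0 come the bands $(b,a)$, with $1\le b\le2q$ and $1\le a\le Q$, in lexicographic order. A coefficient of *type* $(b,a)$ has deviation $R^b$ in band $(b,a)$ and in all higher bands, and deviation 0 in all lower bands. Let
$$A=(R+1)R^{2q},\qquad C=(R-1)R^{2q},\qquad m_b=C/R^b.$$
For $1\le i\le q$ and $1\le a\le Q$, the bundle $E(i,a)$ consists of $m_{2i-1}$ coefficients of type $(2i-1,a)$ and $m_{2i}$ coefficients of type $(2i,Q+1-a)$. An instance may contain several copies of a bundle.

The polytope $H$ consists of the histograms $h$ for which there are $\mu_1,\dots,\mu_q\ge0$ with
$$\sum_i\mu_i\le A,\qquad R^{2i-1}N_{(2i-1,a)}(h)+R^{2i}N_{(2i,Q+1-a)}(h)\le\mu_i\quad\text{for all }i,a. \tag{6}$$
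It is downward closed. It satisfies (A), because $\sum_{b=1}^{2q}R^b\le A$.

A union of bundles is *consistent* if it does not contain bundles $E(i,a_1)$ and $E(i,a_2)$ with $a_1\ne a_2$.

**Lemma 5.** *If $x$ is consistent, then $DEV(x)\le A$. Otherwise, $DEV(x)\ge DEV_{01}(x)\ge2C$.*

*Proof.* In an assignment with histogram $h$, the coefficients of type $(b,a)$ together deviate by at most $R^bN_{(b,a)}(h)$. If $x$ is consistent, its bundles with first index $i$ thus deviate by at most $\mu_i$. Hence $DEV(x)\le A$.

Now let $x$ contain $E(i,a_1)$ and $E(i,a_2)$ with $a_1<a_2$. Put $m_{2i-1}$ selected coefficients of type $(2i-1,a_1)$ in band $(2i-1,a_1)$. Put $m_{2i}$ selected coefficients of type $(2i,Q+1-a_2)$ in band $(2i,Q+1-a_2)$. Put all other coefficients in band 0. The deviation is $2C$, and it remains to check (6).

For the index $i$ and any $a$, the left-hand side of the second inequality in (6) equals
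$$\frac CR+C\cdot\mathbf 1[a\le a_1]+C\cdot\mathbf 1[a\ge a_2]\ \le\ C\Big(1+\frac1R\Big).$$
For indices larger than $i$ it is zero. For indices smaller than $i$ it does not depend on $a$, and its sum over these indices is
$$(m_{2i-1}+m_{2i})\sum_{b=1}^{2i-2}R^b\le(m_{2i-1}+m_{2i})\,\frac{R^{2i-1}}{R-1}=C\Big(1+\frac1R\Big)\frac1{R-1}.$$
So we can choose $\mu$ with sum at most $C(1+\frac1R)\frac R{R-1}=A$. ∎

We recall that the Exponential Time Hypothesis (ETH) [15] implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$.*

*(a) For infinitely many $n$, there are deviations with $K\le n$ and a polytope $H$ of polynomial description size for which every oracle algorithm achieving factor $2-\varepsilon$ needs $n^{\Omega(\log n)}$ calls.*

*(b) Under ETH, no algorithm approximates (ROB) within $2-\varepsilon$ in time $S^{o(\log S)}$, where $S$ is the input size. This holds even for shortest paths in series-parallel digraphs, with $H$ given by linear inequalities.*

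*Proof.* Let $R=\lceil4/\varepsilon\rceil$, so that $2C/A=2-4/(R+1)>2-\varepsilon$.

(a) Take one copy of each bundle. Then $n=Q(R^{2q}-1)=2^{\Theta(q)}$ and $K=2qQ\le n$. Let $\mathcal G$ consist of the $Q^q$ unions with exactly one bundle for each index $i$. Let $\mathcal B$ consist of all inconsistent unions.

Given a cost vector, fix a cheapest bundle $E(i,a_i)$ for each $i$. Suppose that $x\in\mathcal G$ differs from this choice at two indices $i$ and $i'$, and that its bundle at $i$ costs no more than its bundle at $i'$. Replacing the bundle at $i'$ by $E(i,a_i)$ gives an inconsistent union of no greater cost. So $x$ is not exposed.

At most $qQ$ vectors of $\mathcal G$ are therefore exposed. Lemmas 4 and 5, with $\psi=qQ^{1-q}$, give the bound $2^{\Omega(q^2)}=n^{\Omega(\log n)}$.

(b) Take a 3-SAT formula with $\nu$ variables and no repeated clauses, and let $q=\lceil\sqrt\nu\,\rceil$. As in the birthday-type reductions of [2], we work with blocks of about $\sqrt\nu$ variables. After adding dummy variables, split the variables into $q$ groups of size $q$. Number the truth assignments of each group from 1 to $Q$.

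The digraph is a series of stages, one for each clause. A stage consists of parallel paths, one for each pair $(i,a)$ such that assignment $a$ of group $i$ makes a literal of the clause true. The arcs of this path form a new copy of $E(i,a)$. The whole instance, including (6), has size $S=2^{O(q)}$ and can be built in time $2^{O(q)}$.

A consistent source–sink path exists if and only if the formula is satisfiable. By Lemma 5, a $(2-\varepsilon)$-approximate path is consistent whenever a consistent path exists. Time $S^{o(\log S)}$ would thus decide the formula in time $2^{o(q^2)}=2^{o(\nu)}$. ∎

By Theorem 1(c), the bound in (a) is tight. For polynomially bounded $K$, every fixed factor strictly between 1 and 2 takes $n^{\Theta(\log n)}$ calls, whereas every fixed factor above 2 takes polynomially many.

### 5.2 The Exponent for Multi-Band Sets

**Theorem 4.** *Let $0<\varepsilon\le1/25$. For infinitely many $n$, there are deviations and a multi-band set for which every oracle algorithm achieving factor $1+\varepsilon$ needs at least $n^{1/(500\varepsilon)}$ calls.*

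*Proof.* Let $\eta=25\varepsilon$, and let $K$ be a large multiple of 16. All lower bounds $l_k$ are zero. The upper bounds are $u_0=n$, $u_K=1$ and
$$u_k=\lfloor(1+\eta)u_{k+1}\rfloor+1\qquad(1\le k<K).$$
A coefficient of type $b\in\{1,\dots,K\}$ has deviation $(1+\eta)/u_b$ in band $b$, and $1/u_k$ in every other band $k\ge1$. These values increase with the band. There are two bundles of each type, each with $U=\sum_{k\ge1}u_k$ coefficients.

From $u_k+1/\eta\le(1+\eta)(u_{k+1}+1/\eta)$ we get $u_1\le(1+\eta)^K/\eta$. Hence $n=2KU\le\exp(2\eta K)$ for large $K$.

Let $x$ be a non-empty union of bundles with $\theta$ different types. Band $k\ge1$ contributes at most $1+\eta$ to the deviation if type $k$ is selected, and at most 1 otherwise. As each bundle has $U$ coefficients, all these bounds can be attained together. So $DEV(x)=K+\eta\theta$.

Let $\mathcal G$ consist of the unions of both bundles of exactly $K/2$ types. Let $\mathcal B$ consist of the unions with at least $9K/16$ types. The ratio between their deviations is at least
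$$\frac{1+9\eta/16}{1+\eta/2}\ge1+\frac\eta{24}>1+\varepsilon.$$

Given a cost vector, let $\mathcal C$ be a set of $K$ cheapest bundles. Let $x\in\mathcal G$ have bundle set $\mathcal E$ and type set $Z$. Suppose that $|\mathcal E\setminus\mathcal C|=|\mathcal C\setminus\mathcal E|\ge K/8$. Then each of the two differences contains $K/16$ bundles of distinct types. Exchanging these bundles keeps all types of $Z$, adds $K/16$ new types and does not increase the cost. So $x$ is not exposed.

For an exposed $x$, the set $Z$ therefore differs in fewer than $K/4$ elements from the set of types whose first bundle is in $\mathcal C$. There are at most $\sum_{i\le K/4}\binom Ki\le2^{0.82K}$ such sets, while $|\mathcal G|\ge2^K/(K+1)$. For large $K$, Lemma 4 gives at least $2^{0.17K}$ calls. The claim follows from $K\ge(\ln n)/(50\varepsilon)$. ∎

### 5.3 The Role of Convexity

The definition of $DEV$ also makes sense for a non-convex $H$, but Theorem 2 then fails for every constant factor.

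**Proposition 4.** *If $H$ may be a union of $O(\log n)$ multi-band sets, then no oracle algorithm with polynomially many calls achieves a factor $o(\log n/\log\log n)$.*

*Proof.* Let $q\ge3$, $K=2q$ and $Q=q^q$. For each $b\in\{1,\dots,K\}$, there are $Q$ bundles of class $b$. Such a bundle has $q^{K-b}$ coefficients, each with deviation $q^b$ in the bands $k\ge b$ and 0 in the others. Thus $q^q\le n\le q^{3q}$, and $q=\Theta(\log n/\log\log n)$. Let $H=\bigcup_bH_b$, where $H_b$ allows at most $q^{K-b+1}$ coefficients in band $b$ and keeps all others in band 0.

Let $\mathcal G$ consist of the unions with exactly one bundle of each class. For such a union and the set $H_b$, class $b$ deviates by at most $q^K$. The lower classes together deviate by at most $q^{K-b+1}q^{b-1}=q^K$, and the higher classes do not deviate. So $DEV\le2q^K$ on $\mathcal G$. Let $\mathcal B$ consist of the unions with at least $q$ bundles of some class. Then $DEV\ge q^{K+1}$ on $\mathcal B$.

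Given a cost vector, mark $q$ cheapest bundles in each class. Suppose that $x\in\mathcal G$ contains $q$ unmarked bundles, and let the cheapest of these have class $b$. Replacing these $q$ bundles by the marked bundles of class $b$ gives a vector of $\mathcal B$ of no greater cost.

An exposed vector thus has marked bundles in more than $q$ classes. The fraction of such vectors is at most $\psi=2^{2q}(q/Q)^q=n^{-\Omega(q)}$. By Lemma 4, every factor below $q/2$ needs $n^{\Omega(q)}$ calls. ∎

## 6 Conclusions and Future Work

We have determined how far the Bertsimas–Sim reduction extends when uncertainty is described by histograms. For multi-band sets, it holds up to a factor $1+\varepsilon$ for any number of bands, and the optimal exponent is of order $1/\varepsilon$. For arbitrary convex histogram sets, it holds up to a factor $2+\varepsilon$, and 2 is the exact threshold between polynomial and quasi-polynomial effort. For non-convex sets, polynomially many nominal problems give no constant factor.

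Several questions remain open. We do not know whether the exponent $O(1/\varepsilon^3)$ of Theorem 2 can be lowered. For the 0-1 variant of Proposition 3, our results only place the threshold between 2 and 4. Finally, our price lists are too long to be enumerated in practice when $\varepsilon$ is small, and it would be useful to test whether a branch-and-bound search over monotone prices can avoid most of them.
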